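\documentclass[review]{elsarticle}

\usepackage{amssymb,latexsym,amsmath,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cals}{{\mathcal S}}
\newcommand{\calu}{{\mathcal U}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A rigidity result for the adjusted normal cone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Castellani and Giuli \cite{CaGi23} proved that the adjusted normal cone operator of a lower semicontinuous quasiconvex function has a globally defined norm-to-weak$^*$ upper semicontinuous compact base, under an interiority condition on the sublevel sets.
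We ask when the norm topology on the domain can be replaced by weak sequential convergence.
We consider the functions of their class whose adjusted sublevel sets are bounded, and we do not require the bases to lie in a fixed ball.
If the Banach space fails the Schur property, the replacement is possible only when the adjusted sublevel sets are the sublevel sets of a continuous convex function.
As an application, an infinite dimensional separable reflexive space carries a function for which the replacement is possible if and only if it has an equivalent norm with Kalton's property $(M)$.
On $L^p(0,1)$ with $p\ne2$ and on $C[0,1]$ there is no such function.
\end{abstract}

\begin{keyword}
Normal operator \sep Weak upper semicontinuity \sep Convexifiable function \sep Property $(M)$
\end{keyword}

\end{frontmatter}

\section{Introduction}

In quasiconvex analysis the role of the subdifferential is played by normal cones to sublevel sets, and their continuity is usually expressed through a base \cite{AuHa05,BoCr90}.
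For the normal operator $N^a$ to the adjusted sublevel sets, Aussel and Hadjisavvas \cite{AuHa05} constructed upper semicontinuous bases locally.
A global base was obtained by Aussel and Cotrina \cite{AuCo13} in Euclidean spaces and by Castellani and Giuli \cite{CaGi23} in Banach spaces.
All these results use the norm topology on the domain, and the application given in \cite{CaGi23} needs constraints lying in a norm compact set.
In infinite dimensions constraints are more often weakly compact.
It is therefore natural to ask for which functions the base can be chosen upper semicontinuous along weakly convergent sequences.

Our first aim is to show that this requirement forces convexity.
We consider the functions treated in \cite{CaGi23} whose adjusted sublevel sets are bounded, on a space without the Schur property.
Theorem \ref{th:main} states that, if such a base exists, then $N^a$ is generated by the subdifferential of a continuous convex function.
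Then we determine the infinite dimensional separable reflexive spaces on which at least one of these functions has such a base: they are the spaces which can be renormed to have Kalton's property $(M)$ (Theorem \ref{th:spaces}).
On each of them we construct a coercive convex function with a weakly sequentially continuous derivative.
Finally, we deduce that on many classical function spaces the weak version of the result of \cite{CaGi23} fails for every function of our class (Corollary \ref{cor:Lp}).

The closest earlier results that we know concern norms.
The space $\ell^p$, $1<p<\infty$, has a weakly continuous duality map \cite{Br66}, while $L^p$ has none if $p\ne2$ \cite{Op67}.
Kalton \cite{Ka93} introduced property $(M)$ and showed that separable Orlicz sequence spaces can be renormed to have it, while $L^p$ cannot for $1<p<\infty$, $p\ne2$; see also \cite{AnCaKa98,KaWe95}.
Here the function is not assumed to be homogeneous, symmetric, convex or continuous.
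The question of which nested families of convex sets are the sublevel sets of a convex function goes back to de Finetti \cite{Fi49} and Fenchel \cite{Fe53}; see also \cite{Kan77}.
Theorem \ref{th:main} is similar in spirit to the theorem of Debreu and Koopmans \cite{DeKo82}, where convexity is forced by an additive decomposition of a quasiconvex function.

We close the introduction with some notation and known facts.
Throughout, $X$ is a real Banach space with dual $X^*$, and $B$, $B^*$ are their closed unit balls.
We write $\inte S$ and $\bd S$ for the interior and the boundary of a set $S$, and $\partial g$ for the subdifferential of a convex function $g$.
A real function is coercive if its sublevel sets are bounded.
The space $X$ has the Schur property if its weakly null sequences converge in norm; no infinite dimensional reflexive space has it.
A norm has property $(M)$ if
$$
\|x+u_n\|-\|y+u_n\|\rightarrow0
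$$
whenever $\|x\|=\|y\|$ and $\{u_n\}$ is weakly null.
By passing to subsequences, this is equivalent to the definition with upper limits given in \cite{Ka93}.

A compact base of a cone $K\subseteq X^*$ is a weak$^*$ compact convex set $A$ with $0\notin A$ and $K=\{tx^*:t\ge0,\ x^*\in A\}$.
A set-valued map $A$ from a subset of $X$ to $X^*$ is sequentially weak-to-weak$^*$ upper semicontinuous if, whenever $x_n\rightarrow x$ weakly in that subset, every weak$^*$ open set containing $A(x)$ contains $A(x_n)$ for all large $n$.
If, in this situation, $A(x)$ is weak$^*$ compact and $x_n^*\in A(x_n)$, then
\begin{equation}\label{eq:cluster}
\{x_n^*\}\mbox{ is bounded and all its weak$^*$ cluster points belong to }A(x).
\end{equation}
Indeed, each $v\in X$ is bounded on a weak$^*$ neighbourhood of $A(x)$, so the uniform boundedness principle applies.
Moreover, $A(x)$ and a point outside it have disjoint weak$^*$ neighbourhoods.

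If $X$ is separable and reflexive and $\{\varphi_j\}$ is dense in $X^*$, we put
$$
V_n=\ker\varphi_1\cap\dots\cap\ker\varphi_n .
$$
Every bounded sequence with $u_n\in V_n$ is weakly null.
We also need two classical results, due to Bessaga and Pe\l czy\'nski and to James, respectively.
\begin{Theorem}[see \cite{AlKa06}]\label{th:basic}
A weakly null sequence which is bounded away from the origin has a basic subsequence.
If $\{u_n\}$ is a basic sequence in a reflexive space, then every series $\sum a_nu_n$ with bounded partial sums converges.
\end{Theorem}

\section{The result}

For $f:X\rightarrow\R\cup\{+\infty\}$ and $\lambda\in\R\cup\{+\infty\}$, put $S_\lambda=\{x:f(x)\le\lambda\}$ and $S^<_\lambda=\{x:f(x)<\lambda\}$.
\begin{Definition}[\cite{AuHa05}]
For $x\notin\argmin f$, let $\rho_x=\dist(x,S^<_{f(x)})$ and
$$
S^a_f(x)=\{y\in S_{f(x)}:\dist(y,S^<_{f(x)})\le\rho_x\}.
$$
For $x\in\argmin f$, let $\rho_x=0$ and $S^a_f(x)=\argmin f$.
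The sets $S^a_f(x)$ are the adjusted sublevel sets of $f$, and
$$
N^a(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0,\ \forall y\in S^a_f(x)\}.
$$
\end{Definition}
Observe that $y\in S^a_f(x)$ if and only if $(f(y),\rho_y)\le(f(x),\rho_x)$ in the lexicographic order.
Therefore
\begin{equation}\label{eq:chain}
y\in S^a_f(x)\ \Rightarrow\ S^a_f(y)\subseteq S^a_f(x),\qquad
y\notin S^a_f(x)\ \Rightarrow\ S^a_f(x)\subseteq S^a_f(y).
\end{equation}
The result whose limits we investigate is the following.
\begin{Theorem}[Theorem 3 in \cite{CaGi23}]\label{th:CG}
Suppose that $f$ is proper, quasiconvex and lower semicontinuous, and that every $x\notin\argmin f$ admits a level $\lambda<f(x)$ with $\inte S_\lambda\ne\emptyset$.
Then compact bases $A(x)\subseteq B^*$ of the cones $N^a(x)$ can be chosen so that $A$ is norm-to-weak$^*$ upper semicontinuous on $X\setminus\argmin f$.
\end{Theorem}
\begin{Definition}
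The function $f$ is \emph{admissible} if it satisfies the assumptions of Theorem \ref{th:CG} and all its adjusted sublevel sets are bounded.
We say that $N^a$ has a \emph{weakly upper semicontinuous base} if there is a sequentially weak-to-weak$^*$ upper semicontinuous map $A:X\setminus\argmin f\rightrightarrows X^*$ such that each $A(x)$ is a compact base of $N^a(x)$.
\end{Definition}
Every continuous coercive quasiconvex function $f:X\rightarrow\R$ is admissible.

We have dropped the condition $A(x)\subseteq B^*$.
This strengthens our negative results, and it is needed in order to include the norm of $\ell^2$, for which $A(x)=\{x\}$ is a weakly upper semicontinuous base.
Indeed, if this norm had such a base with values in $B^*$, then (\ref{eq:cluster}), applied to $x+Re_n$ with $\{e_n\}$ orthonormal, would give $\dist(0,A(x))\le\|x\|/R$ for every $R>0$.

We shall use a version of property $(M)$ for functions.
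\begin{Definition}
A continuous coercive convex function $g:X\rightarrow\R$ has the \emph{local property $(M)$} if for each $y_0$ with $g(y_0)>\inf g$ there is $\varepsilon>0$ such that
$$
g(x+u_n)-g(y+u_n)\rightarrow0
$$
whenever $y\in y_0+\varepsilon B$, $x\in X$, $g(x)=g(y)$ and $\{u_n\}\subseteq\varepsilon B$ is weakly null.
\end{Definition}
This property passes to restrictions to closed subspaces, and it is not affected by renorming $X$.
Every equivalent norm with property $(M)$ has it.

\begin{Theorem}\label{th:main}
Let $X$ fail the Schur property and let $f$ be admissible.
If $N^a$ has a weakly upper semicontinuous base, then there is a continuous coercive convex function $g:X\rightarrow\R$, with the local property $(M)$, such that
\begin{equation}\label{eq:main}
S^a_f(x)=\{y\in X:g(y)\le g(x)\},\qquad\forall x\in X.
\end{equation}
In particular, $f$ is a nondecreasing function of $g$, and $N^a(x)=\R_+\partial g(x)$ for all $x\notin\argmin f$.
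\end{Theorem}
\noindent{\bf Proof.}
The idea is to measure the height of a single adjusted sublevel set in a weakly null sequence of directions.
The limit height is concave, and it turns out to determine all the smaller adjusted sublevel sets.

Let $A$ be the base, $C=\argmin f$ and $\cals=\{S^a_f(x):x\notin C\}$.
The set $C$ is closed, convex and bounded, possibly empty.
The members of $\cals$ are closed, convex and bounded, they have nonempty interior and they contain $C$.
They cover $X$ and, by (\ref{eq:chain}), they form a chain.
For $x\notin C$ we have $N^a(x)\ne\{0\}$, hence $x\in\bd S^a_f(x)$.

\medskip\noindent{\em Step 1: a convex function on each member of $\cals$.}
Fix $S\in\cals$, a free ultrafilter $\calu$ on the positive integers, and a weakly null sequence $\{u_n\}$ with $\inf_n\|u_n\|>0$.
Such a sequence exists because $X$ fails the Schur property.
For $x\in\inte S$ define
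$$
h_n(x)=\max\{s\ge0:x+su_n\in S\},\qquad\psi(x)=-\lim_\calu h_n(x).
$$
The functions $h_n$ are concave and uniformly bounded.
Thus $\psi$ is convex and bounded, hence locally Lipschitz, on $\inte S$.
We claim that for each $x\in\inte S\setminus C$ there is
\begin{equation}\label{eq:xi}
\xi(x)\in\partial\psi(x)\cap N^a(x),\qquad\xi(x)\ne0.
\end{equation}
The points $z_n=x+h_n(x)u_n$ belong to $\bd S$ and converge weakly to $x$.
Since $C$ is weakly closed, $z_n\notin C$ for large $n$.
A nonzero functional supporting $S$ at $z_n$ belongs to $N^a(z_n)$, because $S^a_f(z_n)\subseteq S$.
So it has a positive multiple $x_n^*\in A(z_n)$.
By (\ref{eq:cluster}), the weak$^*$ limit $x^*=\lim_\calu x_n^*$ exists and belongs to $A(x)$, and $c=\lim_\calu\langle x_n^*,u_n\rangle$ is finite.

Choose $r>0$ with $x+rB\subseteq S$.
The support inequality gives $r\|x_n^*\|\le h_n(x)\langle x_n^*,u_n\rangle$.
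Since $x^*\ne0$, it follows that $c>0$.
For $y\in\inte S$, the support inequality tested at $y+h_n(y)u_n$ reads
$$
\langle x_n^*,y-x\rangle\le\langle x_n^*,u_n\rangle\,(h_n(x)-h_n(y)).
$$
In the limit, $\langle x^*,y-x\rangle\le c\,(\psi(y)-\psi(x))$.
Hence $\xi(x)=x^*/c$ satisfies (\ref{eq:xi}).

\medskip\noindent{\em Step 2: two properties of $\psi$.}
Let $Q\in\cals$ and $w\in\inte Q$.
We show that
\begin{itemize}
\item[(i)] along every ray from $w$, the function $\psi$ is strictly increasing on the part lying in $\inte S\setminus\inte Q$;
\item[(ii)] if $\Pi$ is a two dimensional affine subspace through $w$ and $Q\cap\Pi\subseteq\inte S$, then $\psi$ is constant on $\Pi\cap\bd Q$.
\end{itemize}
If $z\in\inte S\setminus Q$, then $z\notin C$ and $Q\subseteq S^a_f(z)$, so that
\begin{equation}\label{eq:outside}
\langle\xi(z),y-z\rangle\le0,\qquad\forall y\in Q.
\end{equation}
As $\xi(z)\ne0$ and $w\in\inte Q$, we get $\langle\xi(z),z-w\rangle>0$.
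This and the continuity of $\psi$ prove (i).

For (ii), let $z\in\Pi\cap\bd Q$ and take $z_k\rightarrow z$ with $z_k\in\inte S\setminus Q$.
The sequence $\{\xi(z_k)\}$ is bounded.
Any of its weak$^*$ cluster points $\zeta_z$ belongs to $\partial\psi(z)$ and, by (\ref{eq:outside}), attains its maximum over $Q$ at $z$.
The set $\Pi\cap\bd Q$ is the boundary of a planar convex body, so it is the range of a Lipschitz curve $\gamma$.
For almost every $t$, both $\gamma$ and $\psi\circ\gamma$ are differentiable at $t$.
With $\zeta=\zeta_{\gamma(t)}$, the function $\zeta\circ\gamma$ has a maximum at $t$ and $\psi\circ\gamma-\zeta\circ\gamma$ has a minimum at $t$.
Hence $(\psi\circ\gamma)'(t)=0$.
Since $\psi\circ\gamma$ is Lipschitz, it is constant.

\medskip\noindent{\em Step 3: the sublevel sets of $\psi$.}
First we prove that
\begin{equation}\label{eq:strict}
Q',Q\in\cals,\quad Q'\subsetneq Q\quad\Rightarrow\quad Q'\subseteq\inte Q.
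\end{equation}
Otherwise there is $z\in\bd Q'\cap\bd Q$.
Take $w\in\inte Q'$ and a ray from $w$ through a point of $Q\setminus Q'$.
It meets $\bd Q'$ and $\bd Q$ at two distinct points $y_1$ and $y_2$.
Let $\Pi$ be a plane containing this ray and $z$.
Choose a triangle in $\Pi$ containing $2(Q\cap\Pi)-w$, and a set $S\in\cals$ containing $Q$ and the three vertices.
Since $w\in\inte S$, we have $Q\cap\Pi\subseteq\inte S$.
For the function $\psi$ associated with $S$, property (ii) gives $\psi(y_1)=\psi(z)=\psi(y_2)$.
This contradicts (i) for $Q'$, and (\ref{eq:strict}) is proved.

Each $Q\in\cals$ has an interior point $x\notin C$, because $C$ is closed and $Q\not\subseteq C$.
Then $S^a_f(x)\subsetneq Q$, since $x\in\bd S^a_f(x)$.
Thus $\cals$ has no smallest member, and $C\subseteq\inte Q$ by (\ref{eq:strict}).
Another application of (\ref{eq:strict}) gives
\begin{equation}\label{eq:boundary}
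\bd Q=\{x\in X:S^a_f(x)=Q\},\qquad\forall Q\in\cals.
\end{equation}
Now let $S$, $\calu$ and $\{u_n\}$ be arbitrary as in Step 1, and let $x\in\inte S\setminus C$.
The set $Q=S^a_f(x)$ is properly contained in $S$, hence in $\inte S$.
By (ii), $\psi=\psi(x)$ on $\bd Q$.
Then $\psi\le\psi(x)$ on the bounded set $Q$ by convexity, and $\psi>\psi(x)$ on $\inte S\setminus Q$ by (i).
Therefore
\begin{equation}\label{eq:local}
S^a_f(x)=\{y\in\inte S:\psi(y)\le\psi(x)\},\qquad\forall x\in\inte S\setminus C.
\end{equation}

\medskip\noindent{\em Step 4: gluing.}
Fix $x_0\notin C$ and $w\in\inte S^a_f(x_0)$.
For $r\ge0$, put $x_r=x_0+r(x_0-w)$ and $Q_r=S^a_f(x_r)$.
The sets $Q_r$ increase strictly with $r$.
By (\ref{eq:boundary}) and boundedness, they are exactly the members of $\cals$ containing $Q_0$.
For each integer $k\ge1$, let $\psi_k$ be a function given by Step 1 for $S=Q_{k+1}$.

Let $\mu$ be the infimum of $\psi_1$ over $\inte Q_2\setminus C$.
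By (\ref{eq:local}), $\psi_1\le\mu$ on $C$, and the infimum is not attained because $\cals$ has no smallest member.
We replace $\psi_1$ by $\max\{\psi_1,\mu\}$.
Then the equality in (\ref{eq:local}) holds for $\psi_1$ at the points of $C$ as well.

Each function $r\mapsto\psi_k(x_r)$ is convex and strictly increasing on $[0,k+1)$.
Inductively, we replace $\psi_{k+1}$ by $\alpha\psi_{k+1}+\beta$, with $\alpha>0$, so that $\psi_{k+1}(x_k)=\psi_k(x_k)$ and, at $r=k$, the left derivative of $\psi_{k+1}(x_r)$ exceeds the right derivative of $\psi_k(x_r)$.
Then, for some $\tau\in(0,1)$ depending on $k$, the difference $\psi_{k+1}(x_r)-\psi_k(x_r)$ is nonpositive on $[k-\tau,k]$ and nonnegative on $[k,k+\tau]$.

Define $g=\psi_1$ on $Q_1$ and $g=\psi_{k+1}$ on $Q_{k+1}\setminus Q_k$.
Both $\psi_k$ and $\psi_{k+1}$ are constant on $\bd Q_r$ for $r<k+1$.
Hence $g=\max\{\psi_k,\psi_{k+1}\}$ on the open set $\inte Q_{k+\tau}\setminus Q_{k-\tau}$, which contains $\bd Q_k$.
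It follows that $g$ is continuous and locally convex, so it is convex.
Moreover, $g=g(x_r)$ on $\bd Q_r$, and $g(x_r)$ increases strictly to $+\infty$.
Together with (\ref{eq:local}) for $\psi_1$, this gives (\ref{eq:main}) and the coercivity of $g$.

By (\ref{eq:main}), $g(y)\le g(x)$ implies $f(y)\le f(x)$.
Also $g(x)>\inf g$ exactly when $x\notin C$.
At such a point the normal cone to the sublevel set of $g$ is $\R_+\partial g(x)$.

\medskip\noindent{\em Step 5: the local property $(M)$.}
Given $y_0\notin C$, choose $\varepsilon>0$ such that $y_0+3\varepsilon B$ misses $C$ and $g$ is bounded on it.
Let $y\in y_0+\varepsilon B$, let $g(x)=g(y)$, and let $\{u_n\}\subseteq\varepsilon B$ be weakly null.
Suppose that, along a subsequence which we do not relabel, $g(x+u_n)-g(y+u_n)$ stays away from zero.
Then $\inf_n\|u_n\|>0$ by continuity.
Fix $\calu$ and put
$$
\sigma_x(s)=\lim_\calu g(x+su_n),\qquad\sigma_y(s)=\lim_\calu g(y+su_n).
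$$
By weak lower semicontinuity, these limits belong to $[g(y),+\infty]$.

Let $0<s<s'$ and $\sigma_y(s')<\lambda<+\infty$.
The set $S=\{z:g(z)\le\lambda\}$ belongs to $\cals$ and contains $x$ and $y$ in its interior.
For this set, (\ref{eq:local}) gives $\lim_\calu h_n(x)=\lim_\calu h_n(y)\ge s'$, and so $\sigma_x(s)\le\lambda$.
Thus $\sigma_x(s)\le\sigma_y(s')$ and, by symmetry, $\sigma_y(s)\le\sigma_x(s')$.
The function $\sigma_y$ is finite and convex on $[0,2]$, hence continuous at $1$.
We conclude that $\sigma_x(1)=\sigma_y(1)<+\infty$, a contradiction.
\hfill$\Box$

\medskip
Neither the assumption on $X$ nor the boundedness of the adjusted sublevel sets can be omitted.
\begin{Example}
Fix $e\in X$ with $\|e\|=1$.
The function $r\mapsto r-\|x-(\sin r)e\|$ is strictly increasing and has a unique zero $f(x)\ge0$.
Then $f$ is continuous and admissible, and its adjusted sublevel sets are the balls $(\sin r)e+rB$.
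No continuous convex function $g$ satisfies (\ref{eq:main}).
Indeed, the convex function $\theta(s)=g(se)$ would satisfy $\theta(2\pi)>\theta(0)$ and, for $t>0$,
$$
\theta(2\pi+t+\sin t)-\theta(2\pi)=\theta(-2\pi-t+\sin t)-\theta(-2\pi).
$$
As $t\rightarrow0$, the left side is at least a positive multiple of $t$, while the right side is $O(t^3)$.

By Theorems \ref{th:CG} and \ref{th:main}, the operator $N^a$ of this function has a weakly upper semicontinuous base if and only if $X$ has the Schur property.
Next, take the same function on the Euclidean plane, with $e=(1,0)$, and regard it as a function of the first two coordinates of $x\in\ell^2$.
Its sublevel sets are unbounded and (\ref{eq:main}) still fails, although $A(x)=\{(x_1-\sin f(x),x_2,0,\dots)\}$ is a weakly upper semicontinuous base.
\end{Example}
\begin{Remark}
Every coercive convex function $\theta:\R^d\rightarrow\R$ is a section of a function to which Theorem \ref{th:main} applies.
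It suffices to take $f(x,y)=\theta(x)+\|y\|^2$ on $\R^d\times\ell^2$, with $A(x,y)=\partial\theta(x)\times\{2y\}$.
So the conclusion cannot be strengthened on finite dimensional sections.
\end{Remark}

\section{An application}

We now use Theorem \ref{th:main} to find the separable reflexive spaces on which some admissible function has a weakly upper semicontinuous base.
The main task is to convert a function with the local property $(M)$ into a sum of convex functions, each depending on finitely many variables.
We do this in three lemmas.
In all of them, \emph{$X$ is infinite dimensional, separable and reflexive, and it carries a function $g$ with the local property $(M)$}.

The first lemma gives a splitting along weakly null sequences, of the kind studied by Brezis and Lieb \cite{BrLi83}, up to a multiplicative constant.
\begin{Lemma}\label{le:F}
There are a closed subspace $Y$ of finite codimension, an even convex $1$-Lipschitz function $F:Y\rightarrow[0,+\infty)$ with $F(0)=0$, and constants $\eta>0$, $L\ge1$ such that $F(y)\ge\eta$ whenever $\|y\|\ge1/8$, and
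\begin{equation}\label{eq:split}
\frac{F(a)}L\le\liminf_n\,(F(a+u_n)-F(u_n))\le\limsup_n\,(F(a+u_n)-F(u_n))\le LF(a)
\end{equation}
for every $a\in B\cap Y$ and every weakly null sequence $\{u_n\}\subseteq B\cap Y$.
\end{Lemma}
\noindent{\bf Proof.}
Choose $y_0\in X$ and a unit vector $v$ with $g(y_0-v)<g(y_0)$.
Let $\varepsilon$ be given by the local property $(M)$ at $y_0$.
After reducing $\varepsilon$, there are $0<c\le\ell$ such that $g$ is $\ell$-Lipschitz on $y_0+2\varepsilon B$ and $g(z)-g(z-v)\ge c$ on this ball.
By convexity,
\begin{equation}\label{eq:slope}
g(z+tv)-g(z)\ge ct,\qquad\forall z\in y_0+2\varepsilon B,\ t\ge0.
\end{equation}
Put $L=\ell/c$ and $\varepsilon'=\varepsilon/L$.
Let $W$ be the kernel of an element of $\partial g(y_0)$.
The function $F_0(a)=g(y_0+a)-g(y_0)$ is nonnegative on $W$.

For $a\in\varepsilon'B\cap W$ we have $F_0(a)\le c\varepsilon$.
So there is $t\in[0,\varepsilon]$ with $g(y_0+a)=g(y_0+tv)$, and $ct\le F_0(a)\le\ell t$.
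If $\{u_n\}\subseteq\varepsilon'B\cap W$ is weakly null, the local property $(M)$ gives
$$
F_0(a+u_n)-F_0(u_n)=g(y_0+u_n+tv)-g(y_0+u_n)+o(1).
$$
The difference on the right belongs to $[ct,\ell t]$.
Therefore
$$
F_1(a)=\frac{F_0(\varepsilon'a)+F_0(-\varepsilon'a)}{2\ell\varepsilon'}
$$
satisfies (\ref{eq:split}) on $W$.
It is even, convex and $1$-Lipschitz on $2B\cap W$.
The function $F(a)=\inf\{F_1(b)+\|a-b\|:b\in2B\cap W\}$ is even, convex and $1$-Lipschitz on $W$.
It agrees with $F_1$ on $2B\cap W$, so it also satisfies (\ref{eq:split}).

By convexity, it remains to find $n$ such that $F$ has a positive infimum on the sphere of radius $1/8$ of $Y=W\cap V_n$.
If there is no such $n$, we obtain a weakly null sequence $\{u_n\}$ with $\|u_n\|=\varepsilon'/8$ and $g(y_0+u_n)\rightarrow g(y_0)$.
By Theorem \ref{th:basic}, we may assume that it is basic.
Consider the nonempty bounded set
$$
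U=\{z\in X:g(y_0-\varepsilon v)<g(z)<g(y_0)\}.
$$
If $z\in U$, then $g(z)=g(y_0-tv)$ for some $t\in(0,\varepsilon)$.
Weak lower semicontinuity, the local property $(M)$ and (\ref{eq:slope}) yield
$$
g(z)\le\liminf_ng(z+u_n)\le\limsup_ng(z+u_n)=\limsup_ng(y_0-tv+u_n)\le g(y_0)-ct.
$$
Hence $z+u_n\in U$ for all large $n$.
By induction there are $n_1<n_2<\dots$ with $z+u_{n_1}+\dots+u_{n_k}\in U$ for all $k$.
By Theorem \ref{th:basic} the series $\sum_ku_{n_k}$ converges, which is impossible since its terms have constant positive norm.
\hfill$\Box$

\medskip
Next we replace $F$ by a comparable function which satisfies a doubling condition.
Put $D=L^2/\eta$.
Since $F\le\|\cdot\|$, we have $\eta\le1/8$ and $D\ge8$.
\begin{Lemma}\label{le:H}
There is an even convex $2$-Lipschitz function $H\ge F$ on $Y$ such that $H(0)=0$, $H(2y)\le2DH(y)$ for all $y\in Y$, and
$$
\limsup_n\,(H(u_n)-2F(u_n))\le0
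$$
for every weakly null sequence $\{u_n\}\subseteq Y$.
\end{Lemma}
\noindent{\bf Proof.}
We first show that every weakly null sequence in $Y$ satisfies
\begin{equation}\label{eq:doubling}
\limsup_n\,(F(2u_n)-DF(u_n))\le0.
\end{equation}
We may assume that $\|u_n\|\rightarrow\nu$, $F(u_n)\rightarrow\beta$ and $F(2u_n)\rightarrow\alpha>0$.
If $\nu\ge1/8$, convexity gives $\beta\ge8\eta\nu$, and so $\alpha\le2\nu\le D\beta$.

Let $\nu<1/8$.
We construct weakly null sequences $\{w^k_n\}_n$ along which $\|w_n^k\|$, $F(w_n^k)$ and $F(2w_n^k)$ have limits $\nu_k$, $\beta_k$ and $\alpha_k$.
We start from $w^0_n=0$.
As long as $\nu_k<1/8$, we put $w_n^{k+1}=u_n+w^k_{m(n)}$ and pass to a subsequence.
By (\ref{eq:split}), applied with $a=u_n$ and with $a=2u_n$, the indices $m(n)\ge n$ can be chosen so large that
$$
\nu_{k+1}\le1/4,\qquad\beta_{k+1}\le\beta_k+L\beta,\qquad\alpha_{k+1}\ge\alpha_k+\alpha/L.
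$$
At every stage $k\alpha/L\le\alpha_k\le2\nu_k\le1/2$.
Hence the construction stops at some $k$ with $\nu_k\ge1/8$.
Then $\eta\le\beta_k\le kL\beta$, and $\alpha\le L/(2k)\le D\beta$.
This proves (\ref{eq:doubling}).

Define $H(y)=\sum_{j\ge0}(2D)^{-j}F(2^jy)$.
The $j$-th term is $D^{-j}$-Lipschitz, and $H(2y)=2D(H(y)-F(y))$.
Finally,
$$
H(y)-2F(y)=\sum_{j\ge0}(2D)^{-j}\left(F(2^jy)-D^jF(y)\right).
$$
This series converges uniformly on bounded sets.
By (\ref{eq:doubling}), each of its terms has a nonpositive upper limit along a weakly null sequence.
\hfill$\Box$

\medskip
In the third lemma every vector is cut into blocks at places which depend on the vector.
This device is due to Johnson \cite{Jo77}; see also \cite{OdSc02}.
A related decomposition, into $\ell^p$-sums of finite dimensional spaces, was obtained in \cite{KaWe95} for norms whose $p$-th power splits exactly along weakly null sequences.
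\begin{Lemma}\label{le:sum}
There are closed subspaces $Z_k\subseteq X$ of finite codimension and even convex Lipschitz functions $\Phi_k:X\rightarrow[0,+\infty)$, $k\ge0$, such that
\begin{itemize}
\item[(i)] $\Phi_k(0)=0$ and $\Phi_k(x+z)=\Phi_k(x)$ for all $x\in X$ and $z\in Z_k$;
\item[(ii)] the subspace $E$ of the vectors belonging to all but finitely many $Z_k$ is dense in $X$;
\item[(iii)] the function $G=\sum_k\Phi_k$ is coercive and bounded on bounded sets.
\end{itemize}
\end{Lemma}
\noindent{\bf Proof.}
It is enough to construct such a family on $Y$, indexed by $k\ge1$.
Indeed, if $P$ is a bounded projection of $X$ onto $Y$, we then use $P^{-1}(Z_k)$ and $\Phi_k\circ P$, together with $Z_0=Y$ and $\Phi_0(x)=\|x-Px\|$.

Put $\delta=\eta/(24L^2)$ and $\delta_k=2^{-k}\delta$.
Let $\{0\}=E_0\subseteq E_1\subseteq\dots$ be finite dimensional subspaces of $Y$ with dense union.
There are closed subspaces $Y=Y_0\supseteq Y_1\supseteq\dots$ of finite codimension such that, for $m\ge1$, $a\in E_m$ and $b\in Y_m$,
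\begin{align}
&\|a\|\le2\|a+b\|,\mbox{ and hence }\|b\|\le3\|a+b\|,\label{eq:a}\\
&F(a)/L-\delta_m\le F(a+b)-F(b)\le LF(a)+\delta_m\quad\mbox{if }a,b\in B,\label{eq:b}\\
&H(b)\le2F(b)+\delta_m\quad\mbox{if }b\in2B.\label{eq:c}
\end{align}
In fact $Y_m=Y\cap V_n$ works for all large $n$.
Otherwise one of the three conditions would be violated by bounded sequences $a_n\in E_m$ and $b_n\in Y\cap V_n$, where we normalize $\|a_n\|=1$ in the case of (\ref{eq:a}).
We may assume that $\{a_n\}$ converges, while $\{b_n\}$ is weakly null.
This contradicts, respectively, the weak lower semicontinuity of the norm, Lemma \ref{le:F} or Lemma \ref{le:H}.

For each $m$ and each $\tau>0$, there is $m'>m$ such that every $x\in B\cap Y$ satisfies $\dist(x,E_t+Y_t)<\tau$ for some integer $t\in(m,m']$.
Otherwise there are $y_j\in B\cap Y$ with $\dist(y_j,E_t+Y_t)\ge\tau$ for all $t\in(m,j]$.
A subsequence converges weakly to some $y\in Y$.
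Choose $t>m$ with $\dist(y,E_t)<\tau/2$.
Since $Y/Y_t$ is finite dimensional, $\dist(y_j-y,Y_t)\rightarrow0$ along the subsequence, a contradiction.

Consequently there are integers $0=m_{-1}=m_0<m_1<\dots$ with the following property.
For every $x\in B\cap Y$ and $k\ge1$, there exist $t_k\in(m_{k-1},m_k]$ and
\begin{equation}\label{eq:cut}
a_k\in E_{t_k},\quad b_k\in Y_{t_k}\quad\mbox{with}\quad\|x-a_k-b_k\|\le\delta_k.
\end{equation}
For $k\ge1$, define
$$
Z_k=E_{m_{k-2}}+Y_{m_k},\qquad\Phi_k(x)=\inf_{z\in Z_k}H(x+z).
$$
These functions are even, convex and $2$-Lipschitz, and (i) and (ii) hold.
Moreover $G(2x)\le2DG(x)$.
To prove (iii), it is therefore sufficient to bound the convex function $G$ from above on the ball of radius $1/8$, and from below by a positive constant on its boundary.

Fix $x\in Y$ with $\|x\|\le1/8$, and choose $t_k$, $a_k$, $b_k$ as in (\ref{eq:cut}); note that $t_k\ge k$.
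Put $t_0=0$, $a_{-1}=a_0=0$, $b_0=x$ and $x_k=a_k-a_{k-1}\in E_{t_k}$.
By (\ref{eq:a}) we have $\|a_k\|\le1/2$ and $\|b_k\|\le3/4$, and so $\|x_k\|\le1$.
Since $\|b_{k-1}-x_k-b_k\|\le3\delta_k$, condition (\ref{eq:b}) gives
\begin{equation}\label{eq:step}
F(x_k)/L-4\delta_k\le F(b_{k-1})-F(b_k)\le LF(x_k)+4\delta_k,\qquad k\ge1.
\end{equation}
Again by (\ref{eq:a}), $\|b_k\|\le3(\delta_k+\dist(x,E_{t_k}))\rightarrow0$.
Summing (\ref{eq:step}), we obtain
\begin{equation}\label{eq:total}
\frac{F(x)-4\delta}L\le\sum_{k\ge1}F(x_k)\le L(F(x)+4\delta).
\end{equation}

We begin with the upper bound.
For $k\ge2$, the vector $x_k$ is within $3\delta_k$ of $b_{k-1}-b_k\in2B\cap Y_{t_{k-1}}$.
So (\ref{eq:c}) gives $H(x_k)\le2F(x_k)+14\delta_k$.
As $H(x_1)\le2$, it follows from (\ref{eq:total}) that $\sum_kH(x_k)$ is bounded independently of $x$.
Since $a_{k-2}+b_{k+1}\in Z_k$, convexity and the doubling condition yield
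$$
\Phi_k(x)\le H(x_{k-1}+x_k+x_{k+1})+\delta_k\le D^2\left(H(x_{k-1})+H(x_k)+H(x_{k+1})\right)+\delta_k .
$$
Hence $G(x)$ is bounded independently of $x$.

For the lower bound, let $\|x\|=1/8$; we may suppose that $G(x)<\eta$.
Fix $k\ge1$ and consider any $w=x+e+y$ with $e\in E_{m_{k-2}}$, $y\in Y_{m_k}$ and $H(w)<\eta$.
Then $\|w\|<1/8$ by Lemma \ref{le:F}.
For $j=k-1$ and $j=k$, the vectors $a_j+e\in E_{t_j}$ and $b_j+y\in Y_{t_j}$ satisfy (\ref{eq:cut}) with $w$ in place of $x$, and the block $x_k$ is unchanged.
Thus the proof of (\ref{eq:step}) gives
$$
F(x_k)/L-4\delta_k\le F(b_{k-1}+y).
$$
On the other hand, $F(b_{k-1}+y)\le F(w)+2\delta_{k-1}$.
This follows from (\ref{eq:b}) if $k\ge2$, and from $b_0+y=w$ if $k=1$.
Using $F\le H$ and taking the infimum over $w$, we get $\Phi_k(x)\ge F(x_k)/L-8\delta_k$.
By (\ref{eq:total}),
$$
G(x)\ge\frac{\eta-4\delta}{L^2}-8\delta\ge\frac{\eta}{2L^2},
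$$
which completes the proof.
\hfill$\Box$

\medskip
We can now describe the spaces in question.
\begin{Theorem}\label{th:spaces}
Let $X$ be an infinite dimensional separable reflexive Banach space.
The following statements are equivalent:
\begin{itemize}
\item[(a)] there is an admissible function on $X$ whose operator $N^a$ has a weakly upper semicontinuous base;
\item[(b)] there is a continuous, coercive, convex and G\^ateaux differentiable function on $X$ whose derivative is sequentially weak-to-weak continuous;
\item[(c)] $X$ has an equivalent norm with property $(M)$.
\end{itemize}
\end{Theorem}
\noindent{\bf Proof.}
A function $f$ as in (b) is admissible, and $N^a(x)=\R_+f'(x)$ with $f'(x)\ne0$ for $x\notin\argmin f$.
So (b) implies (a), with $A(x)=\{f'(x)\}$.
Each of (a) and (c) provides a function with the local property $(M)$, the former by Theorem \ref{th:main}.
It remains to deduce (b) and (c) from the conclusion of Lemma \ref{le:sum}.

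To obtain (b), regard $\Phi_k$ as a convex Lipschitz function on the finite dimensional space $X/Z_k$.
A Moreau envelope with a small parameter, for any Euclidean structure on this space, is a convex $C^1$ function $\Psi_k$ with $\Phi_k-2^{-k}\le\Psi_k\le\Phi_k$.
The convex function $f=\sum_k\Psi_k$ on $X$ satisfies $G-2\le f\le G$.
Hence it is coercive and Lipschitz on bounded sets.
If $e\in Z_k$ for all $k>K$, then
$$
\frac{d}{dt}f(x+te)\Big|_{t=0}=\sum_{k\le K}\langle\Psi_k'(x),e\rangle,
$$
and the right side is weakly continuous in $x$.
Thus all the subgradients of $f$ at $x$ agree on the dense subspace $E$, so that $f$ is G\^ateaux differentiable.
Since $f'$ is bounded on bounded sets, the density of $E$ also gives its sequential weak-to-weak continuity.

To obtain (c), we use a variant of Kalton's renorming of Orlicz sequence spaces \cite{AnCaKa98,Ka93}.
Put $|\cdot|_{-1}=0$, and let $|\cdot|_k$ be the Minkowski functional of $\{x:|x|_{k-1}+\Phi_k(x)\le1\}$.
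These seminorms increase with $k$.
They are weakly continuous, because $|\cdot|_k$ vanishes on $Z_0\cap\dots\cap Z_k$.
For $t>0$,
\begin{equation}\label{eq:rec}
|x|_k\le t\quad\Longleftrightarrow\quad|x|_{k-1}+t\,\Phi_k(x/t)\le t,
\end{equation}
and $t\,\Phi_k(x/t)$ is nonincreasing in $t$.

Let $|x|=\sup_k|x|_k$.
By (\ref{eq:rec}) and induction, $|x|_k\le1+\sum_{j\le k}\Phi_j(x)$, so $|x|\le1+G(x)$.
If $|x|<1$, letting $t$ decrease to $|x|_k$ in (\ref{eq:rec}) gives $\Phi_k(x)\le|x|_k-|x|_{k-1}$, so $G(x)<1$.
By property (iii) of Lemma \ref{le:sum}, $|\cdot|$ is an equivalent norm.

Suppose that $z-z'\in Z_k$, $d\ge0$ and $|z'|_{k-1}\le|z|_{k-1}+d$.
If the right side of (\ref{eq:rec}) holds for $z$ and $t$, then it holds for $z'$ and $t+d$.
Hence $|z'|_k\le|z|_k+d$.
Now let $x,y\in E$ with $|x|=|y|$, and choose $K$ such that $x,y\in Z_k$ for all $k>K$.
By (\ref{eq:rec}), $|x|_K=|x|=|y|=|y|_K$.
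For a weakly null sequence $\{u_n\}$, the previous observation gives
$$
\bigl|\,|x+u_n|-|y+u_n|\,\bigr|\le\bigl|\,|x+u_n|_K-|y+u_n|_K\,\bigr|\rightarrow0.
$$
Since $E$ is dense in every sphere centred at the origin, $|\cdot|$ has property $(M)$.
\hfill$\Box$

\begin{Remark}
Separable Hilbert spaces, the spaces $\ell^p$ with $1<p<\infty$ and, by \cite{Ka93}, all reflexive Orlicz sequence spaces satisfy (c).
We do not have a characterization for spaces which are not separable or not reflexive.
For them we obtain only a necessary condition: if (a) holds, then every separable reflexive subspace satisfies (c).
Indeed, a space with an infinite dimensional reflexive subspace fails the Schur property, and the function $g$ of Theorem \ref{th:main} can be restricted to that subspace.
\end{Remark}

This necessary condition is enough for the usual function spaces.
For norms with property $(M)$, the obstruction used below goes back to \cite{Ka93}; we include the short argument.
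\begin{Corollary}\label{cor:Lp}
Let $X$ contain an isomorphic copy of $\ell^p(\ell^q)$, where $1<p,q<\infty$ and $p\ne q$.
Then there is no admissible function on $X$ whose operator $N^a$ has a weakly upper semicontinuous base.
This applies to $C[0,1]$, to $L^p(0,1)$ for $1\le p\le\infty$, $p\ne2$, and to $W^{1,p}_0(\Omega)$ for $1<p<\infty$, $p\ne2$, where $\Omega\subseteq\R^d$ is nonempty and open.
\end{Corollary}
\noindent{\bf Proof.}
Suppose that such a function exists.
By Theorem \ref{th:main} and restriction, $\ell^p(\ell^q)$ carries a function with the local property $(M)$.
Let $G$ be the function on $\ell^p(\ell^q)$ given by Lemma \ref{le:sum}.
For every weakly null sequence $\{u_n\}$,
\begin{equation}\label{eq:BL}
G(x+u_n)-G(u_n)\rightarrow G(x).
\end{equation}
For $x\in E$ this holds because only finitely many $\Phi_k$ contribute to the difference, and they are weakly continuous.
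It extends to all $x$ since $G$ is Lipschitz on bounded sets.

Choose $0<r<R$ such that $G(x)\le1$ if $\|x\|\le r$, and $G(x)\ge2$ if $\|x\|\ge R$.
Choose an integer $k$ and $s>0$ such that one of the numbers $sk^{1/p}$, $sk^{1/q}$ is at most $r$ and the other is at least $R$.
Let $e_{ij}$ be the $j$-th unit vector of the $i$-th copy of $\ell^q$.
Passing to subsequences, we may assume that $\gamma_i=\lim_jG(se_{ij})$ and $\gamma=\lim_i\gamma_i$ exist.
We also choose $j(i)$ with $G(se_{i\,j(i)})\rightarrow\gamma$.

By repeated use of (\ref{eq:BL}) along $\{se_{ij}\}_j$, each $k\gamma_i$ is a limit of values of $G$ on the sphere of radius $sk^{1/q}$.
Hence so is $k\gamma$.
Using $\{se_{i\,j(i)}\}_i$ instead, we see that $k\gamma$ is also a limit of values of $G$ on the sphere of radius $sk^{1/p}$.
Thus $2\le k\gamma\le1$, a contradiction.

For $1<p<\infty$, Rademacher systems supported on disjoint intervals span a copy of $\ell^p(\ell^2)$ in $L^p(0,1)$.
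These functions have mean zero, so their primitives span a copy in $W^{1,p}_0(0,1)$.
After rescaling, and multiplying by a fixed test function of the remaining variables, we obtain a copy in $W^{1,p}_0(\Omega)$.
Finally, each of $L^1(0,1)$, $L^\infty(0,1)$ and $C[0,1]$ contains a copy of $L^{3/2}(0,1)$ \cite{AlKa06}.
\hfill$\Box$

\medskip
On these spaces every continuous coercive quasiconvex function has the base provided by Theorem \ref{th:CG}, but none of them has a base which is upper semicontinuous along weakly convergent sequences.

\end{document}
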